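# Tight Discretization Bounds for Revenue Maximizing Menus of Lotteries and Two-Part Tariffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan and Beyhaghi learn menus of lotteries and two-part tariffs by rounding them to a fixed grid. We determine how far their discretization can be improved. For lotteries, their procedure and the standard ones before it use about $\varepsilon^{-2}$ allocation probabilities to keep the additive revenue loss below $\varepsilon$. We show that $\Theta(\varepsilon^{-3/2})$ probabilities are necessary and sufficient in the worst case. This holds for any fixed number $m\ge 2$ of items, one additive or unit-demand buyer with possibly correlated values in $[0,1]$, and menus of unrestricted length. The lower bound applies to every choice of grid and allows arbitrary prices. For an additive buyer and at least six items, it holds even if the grid is chosen after the value distribution is known. Our rounding lengthens the menu, and on uniform and geometric grids this is unavoidable: with mesh $\alpha$, a rounding that increases the length by at most a constant factor can be forced to lose $\Omega(\sqrt\alpha)$ on some valuation. For two-part tariffs with $2\le K\le 2/\alpha$ units, restricting the fees to multiples of $\alpha$ loses $\Theta(K\alpha)$ in the worst case, whatever the menu length.

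## 1 Introduction

**Overview.** A common way to learn a selling mechanism is to restrict its parameters to a finite grid and search over the resulting mechanisms. Revenue is discontinuous in the parameters, so the restriction needs justification. Balcan and Beyhaghi (2023) supply it for menus of two-part tariffs and menus of lotteries. They round an arbitrary menu to the grid so that no buyer pays much less, and build online and distributional learning algorithms on this step.

For lotteries, a grid of mesh $\alpha$ costs about $\sqrt\alpha$ in their analysis. The same square root appears in earlier rounding arguments, and it has a simple explanation. Rounding changes utilities by $\alpha$. After a proportional discount of $\eta$ on all prices, such a change can lower a payment by only $\alpha/\eta$. The total loss $\eta+\alpha/\eta$ is smallest at $\eta=\sqrt\alpha$. We show that the cost of the grid itself is smaller, of order exactly $\alpha^{2/3}$.

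**Problem Setup.** A lottery specifies a price and a probability of receiving each of $m$ items. The buyer picks her favorite lottery from a menu. Given a set $G\subseteq[0,1]$, we ask how much revenue the seller gives up by using only probabilities from $G$. One can require a guarantee for each valuation separately, as Balcan and Beyhaghi do, or only compare optimal expected revenues. Our upper bounds meet the first, stronger requirement. Our main lower bound holds even for the second. We also ask the corresponding question for the fees of two-part tariffs.

### 1.1 Our Contributions

Values lie in $[0,1]$ and may be correlated across items. Losses are additive, and asymptotic statements about lotteries are for fixed $m\ge2$.

**A Lower Bound for Every Grid.** Our main result is that every set of $N$ probabilities loses $\Omega(N^{-2/3})$ of the optimal revenue on some distribution (Theorem 4). Two items suffice. The menu may have any length and any prices, and only one item's probabilities need to lie in the grid. With a single item, a posted price is optimal (Myerson, 1981) and the grid $\{0,1\}$ loses nothing.

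**A Matching Discretization Procedure.** We round any menu to any grid of mesh $\alpha$ with loss at most $\frac52m\alpha^{2/3}$ on every valuation (Theorem 2). The output may be longer than the input. At the cost of a constant factor, its prices can also be confined to a fixed set of size $O(\alpha^{-1}\log(1/\alpha))$ (Theorem 3). The two bounds determine how much randomness a near-optimal menu needs: $\frac32\log_2(1/\varepsilon)+O(1)$ fair coin flips (Corollary 5).

**Data-Dependent Grids.** For an additive buyer and $m\ge6$, and for every small $\varepsilon$, we give one distribution on which every $\varepsilon$-optimal menu uses $\Omega(\varepsilon^{-3/2})$ distinct probabilities (Theorem 12). In this setting, fitting the grid to the distribution saves at most a constant factor in the worst case.

**Limited-Length Menus.** The procedure of Balcan and Beyhaghi never lengthens a menu. On their grid, every procedure that lengthens menus by at most a constant factor loses $\Omega(\sqrt\alpha)$ on some menu and valuation (Theorem 13). Their bound is therefore optimal within this class, up to a factor $O(\sqrt{\log(1/\alpha)})$.

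### 1.2 Summary of Contributions

The table lists the worst-case loss on a single valuation when the grid has mesh $\alpha$. The lottery rows hold for uniform and geometric grids.

| Mechanism class | Balcan and Beyhaghi | This paper |
|---|---|---|
| Lotteries, unrestricted length | $O(\sqrt{\alpha\log(1/\alpha)})$ | $\Theta(\alpha^{2/3})$ |
| Lotteries, length preserved up to a constant factor | $O(\sqrt{\alpha\log(1/\alpha)})$ | $\Omega(\sqrt\alpha)$ |
| $\ell$ two-part tariffs, $2\le K\le2/\alpha$ units | $2K\ell\alpha$ | $\Theta(K\alpha)$ |

### 1.3 Related Work

**Rounding Menus.** The use of a proportional discount to protect revenue appears in Balcan et al. (2008), who attribute it to Nisan. Cai and Huang (2013), Dughmi et al. (2014) and Hart and Nisan (2019) discretize lotteries, each with mesh about $\varepsilon^2$ for loss $\varepsilon$. Balcan and Beyhaghi extend the scheme of Dughmi et al. Our procedure combines the discount with the Moreau (1965) envelope of the price function. It exploits the fact that rounding errors are of second order under quadratic costs, which also underlies the analysis of finite menus by Bergemann et al. (2021).

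**Lower Bounds.** Gonczarowski (2018) uses the duality of Daskalakis et al. (2017) to show that two items can require $\Omega(\varepsilon^{-1/4})$ menu entries. Since $N$ probabilities give at most $N^2$ allocations, this implies $N=\Omega(\varepsilon^{-1/8})$. His proof charges a menu for the displacement of a threshold curve. Ours does so for a whole family of curves and counts their changes of direction. Like Briest et al. (2010) and Hart and Nisan, we design a good menu together with a distribution that suits it.

A recent preprint (arXiv:2612.20462) bounds the cost of finitely many interim allocation levels in a multi-buyer auction. We know of no earlier tight bound on the worst-case cost of a probability grid.

## 2 Model and Preliminaries

We use the models of Balcan and Beyhaghi with the maximum value scaled to $1$. The buyer breaks ties in favor of the higher price.

**Two-Part Tariffs.** The buyer has values $0=v(0)\le v(1)\le\dots\le v(K)\le1$. A menu of length $\ell$ lists nonnegative up-front fees $p_1^{(j)}$ and per-unit fees $p_2^{(j)}$. Buying $k\ge1$ units costs $C(k)=\min_j\,(p_1^{(j)}+kp_2^{(j)})$, and $C(0)=0$. The buyer maximizes $v(k)-C(k)$.

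**Lotteries.** The buyer has values $v\in[0,1]^m$. The set of feasible allocations is $X=[0,1]^m$ for an additive buyer and $X=\{\phi\ge0:\sum_i\phi_i\le1\}$ for a unit-demand buyer. A lottery is a pair $(\phi,p)$ with $\phi\in X$ and $p\ge0$, and its utility is $v\cdot\phi-p$. A menu $M$ is a finite set of lotteries containing $(0,0)$. We write $\mathrm{Rev}(M,v)$ for the buyer's payment, $\mathrm{Rev}(M,\mathcal D)$ for its mean under a distribution $\mathcal D$, and $\mathrm{OPT}(\mathcal D)=\sup_M\mathrm{Rev}(M,\mathcal D)$.

**Grids.** A *grid* is a finite set $G\subseteq[0,1]$ containing $0$. A *$G$-menu* has all its allocation probabilities in $G$. The grid has *mesh $\alpha$* if it meets $[t-\alpha,t]$ for every $t\in[0,1]$.

The *uniform grid* consists of the multiples of $\alpha$. The *geometric grid* of Balcan and Beyhaghi consists of $0$ and the powers of $1-\alpha$ in $[\alpha/m,1]$. For $m\ge2$ and $\alpha\le1/2$, both have mesh $\alpha$, and their points in $[0.2,0.3]$ are at least $\alpha/5$ apart.

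## 3 Menus of Two-Part Tariffs

For tariffs the loss is linear in the mesh. Rounding marginal prices removes the dependence on the menu length.

**Proposition 1.** *Every menu of $\ell$ tariffs can be replaced by a menu of at most $\ell$ tariffs whose fees are multiples of $\alpha$, with loss at most $K\alpha$ on every valuation. If $2\le K\le2/\alpha$, there is a distribution on which a single tariff earns at least $K\alpha/12$ more than any menu whose fees are multiples of $\alpha$.*

*Proof.* The function $C$ is concave and nondecreasing on $\{0,\dots,K\}$. Round each increment $C(k)-C(k-1)$ down to a multiple of $\alpha$, and let $C'$ be the resulting function with $C'(0)=0$. Then $C'$ is concave and nondecreasing, and $C-C'$ is nondecreasing and at most $K\alpha$. A buyer who chose $k$ units under $C$ still weakly prefers $k$ to every smaller quantity. She therefore pays at least $C'(k)\ge C(k)-K\alpha$.

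To implement $C'$, split $\{1,\dots,K\}$ into at most $\ell$ intervals on which $C$ is affine. For an interval ending at $k$, take the line through $(k-1,C'(k-1))$ and $(k,C'(k))$. It equals $C'$ on the interval and is at least $C'$ on $\{0,\dots,K\}$. Its slope and intercept are nonnegative multiples of $\alpha$. These lines are the new tariffs.

For the lower bound, let $k=\lfloor K/2\rfloor$ and take two equally likely buyers. The first has value $k\alpha/2$ for $k$ or more units, the second has value $k\alpha$ for $2k$ or more units, and smaller quantities are worthless to them. The tariff $(0,\alpha/2)$ earns $3k\alpha/4$.

Now let all fees be multiples of $\alpha$. If the first buyer pays anything, she uses a tariff with per-unit fee $0$ and up-front fee at most $k\alpha/2$, so neither buyer pays more than that. Otherwise only the second buyer pays. In both cases the expected revenue is at most $k\alpha/2$, and $k\alpha/4\ge K\alpha/12$. ∎

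## 4 Menus of Lotteries

### 4.1 Discretization Procedure

**Theorem 2.** *Let $G$ have mesh $\alpha<1$, and let the buyer be additive or unit-demand. For every menu $M$, Algorithm 1 outputs a $G$-menu $M'$ with*
$$\mathrm{Rev}(M',v)\ge\mathrm{Rev}(M,v)-\tfrac52m\alpha^{2/3}\qquad\text{for all }v\in[0,1]^m.$$

> **Algorithm 1: Rounding with quadratic surcharges**
>
> 1. Set $\lambda=\alpha^{2/3}$. Set $\mu=\lambda$ for an additive buyer and $\mu=m\lambda$ for a unit-demand buyer. If $\mu\ge1$, output $\{(0,0)\}$.
> 2. For a lottery $e=(\phi,p)$ and an allocation $\phi'$, define
> $$c(\phi',e)=(1-\mu)(1-\lambda)p+\frac{\|\phi'-(1-\mu)\phi\|_2^2}{2\lambda}.$$
> 3. Offer every $\phi'\in X\cap G^m$ at price $\min_{e\in M}c(\phi',e)$.

**Overview of Algorithm 1.** The buyer may start from any original lottery and modify its allocation for a quadratic surcharge. Without the grid, this option would be equally valuable at every starting lottery, so it would not affect her choice among them. With the grid, she misses her ideal allocation by at most $\alpha$ in each coordinate. This costs her utility of order $\alpha^2/\lambda$, compared with $\alpha$ under direct rounding.

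*Proof of Theorem 2.* If $\mu\ge1$, the claimed loss exceeds every payment, so assume $\mu<1$. Completing the square gives
$$v\cdot\phi'-c(\phi',e)=g_v(e)-\frac{\|\phi'-\tau_v(e)\|_2^2}{2\lambda},\tag{1}$$
where
$$g_v(e)=(1-\mu)\big(v\cdot\phi-(1-\lambda)p\big)+\tfrac\lambda2\|v\|_2^2,\qquad \tau_v(e)=(1-\mu)\phi+\lambda v\in X.$$
Suppose $v$ chooses $e_0=(\phi_0,p_0)$ from $M$. Then every $e=(\phi,p)$ in the convex hull of $M$ satisfies
$$g_v(e_0)-g_v(e)\ge(1-\mu)\lambda(p_0-p).\tag{2}$$

Rounding $\tau_v(e_0)$ down to the grid keeps it feasible. By (1), the buyer's utility from $M'$ is thus at least $g_v(e_0)-m\alpha^2/(2\lambda)=g_v(e_0)-m\lambda^2/2$. Let $e_1\in M$, with price $p_1$, attain the minimum in Step 3 for her choice from $M'$. Her utility is at most $g_v(e_1)$, so (2) gives $(1-\mu)(p_0-p_1)\le m\lambda/2$. Since $\mu p_0$ and $\lambda p_0$ are both at most $m\lambda$, she pays at least
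$$(1-\mu)(1-\lambda)p_1\ge p_0-\mu p_0-\lambda p_0-\tfrac12m\lambda\ge p_0-\tfrac52m\lambda.\qquad∎$$

A learning algorithm also needs a finite set of prices. The following theorem provides one. Its proof is in Appendix A.

**Theorem 3.** *Fix $m$ and an additive or unit-demand buyer, and let $G$ have sufficiently small mesh $\alpha$. There is a set $\Pi$ of $O(\alpha^{-1}\log(1/\alpha))$ prices such that every menu $M$ has a $G$-menu $M'$ with prices in $\Pi$ and $\mathrm{Rev}(M',v)\ge\mathrm{Rev}(M,v)-26m\alpha^{2/3}$ for all $v$.*

**Remark.** For loss $\varepsilon$ and menus of arbitrary length, this reduces the number of candidate lotteries in the scheme of Balcan and Beyhaghi from $\tilde O(\varepsilon^{-2(m+1)})$ to $\tilde O(\varepsilon^{-3(m+1)/2})$.

### 4.2 Lower Bound for Arbitrary Grids

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge2$ and $N\ge1$, let the buyer be additive or unit-demand, and let $G$ have at most $N$ points in $[0.2,0.3]$. Then there is a distribution $\mathcal D$ on $[0,1]^m$ such that every menu $M$ whose probabilities for item 2 lie in $G$ satisfies*
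$$\mathrm{Rev}(M,\mathcal D)\le\mathrm{OPT}(\mathcal D)-c_0N^{-2/3}.$$

In particular, the uniform and geometric grids lose $\Theta(\alpha^{2/3})$. An online learner that posts only $G$-menus has regret $\Omega(TN^{-2/3})$ against the best unrestricted menu over $T$ independent buyers from $\mathcal D$, whatever feedback it receives.

**Corollary 5.** *Fix $m\ge2$. Let $b(\varepsilon)$ be the least $b$ such that every $\mathcal D$ has a menu with revenue at least $\mathrm{OPT}(\mathcal D)-\varepsilon$ whose lotteries can each be drawn with $b$ fair coin flips. Then $b(\varepsilon)=\frac32\log_2(1/\varepsilon)+O(1)$.*

*Proof.* A feasible allocation can be drawn with $b$ flips exactly when its probabilities are multiples of $2^{-b}$. Apply Theorems 2 and 4 to this grid. ∎

**Proof idea of Theorem 4.** Fix a price level $q$. Each ray from the origin in value space has a threshold beyond which buyers pay more than $q$. One part of our distribution lies on $n+1$ rays and rewards menus whose thresholds zigzag from ray to ray. We show that each reversal of direction requires a new probability for item 2. The other part of the distribution confines these probabilities to a prescribed window of width $O(n^{-2})$. A grid with $n^3$ points has too few points in some such window, and this costs $\Omega(n^{-2})$ revenue.

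### 4.3 Proof of Theorem 4

We compare an arbitrary menu $M$ with a reference menu $M^*$. No attempt is made to optimize constants.

**Reductions.** It suffices to treat two additive items with $v_1+v_2\le40$, provided every lottery of $M^*$ has $\phi_1\ge\phi_2$. Dividing values and prices by $40$ restores the range $[0,1]$, and further items can be given value zero.

A unit-demand buyer with values $(v_1,v_1+v_2)$ values $(\phi_1,\phi_2)$ as the additive buyer $(v_1,v_2)$ values $(\phi_1+\phi_2,\phi_2)$. This turns every unit-demand menu into an additive menu with the same payments and the same probabilities for item 2. The map can be inverted on $M^*$ because $\phi_1\ge\phi_2$.

**Coordinates.** For $y\ge0$ and $z>0$, *type* $(y,z)$ is the valuation $(1/z,\,y/z)$. Fixing $y$ selects a ray. We multiply utilities by $z$, so that the buyer's utility is
$$U(y,z)=\max_{(\phi_1,\phi_2,p)\in M}(\phi_1+\phi_2y-pz).$$
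We use this formula also at $z=0$. As in the usual coordinates (Rochet, 1987), $U$ is convex. Let $P(y,z)$ be the payment. It is nonincreasing and left-continuous in $z$, and
$$U(y,z)-U(y,z')=\int_z^{z'}P(y,s)\,ds.\tag{3}$$
Define $U^*$ and $P^*$ likewise for $M^*$. For a finite measure $\nu$ on types, let
$$\mathrm{Gap}(\nu)=\int(P^*-P)\,d\nu.$$

Every reference menu below consists of $(0,0,0)$, the *bundle* $(1,1,3)$, and some *inner lotteries* with
$$\phi_1\in[0.73,0.76],\qquad\phi_2\in[0.24,0.26],\qquad p\in[0.99,1.01].\tag{4}$$
Direct comparison shows that, for $y\in[0,3]$, type $(y,0.1)$ strictly prefers the bundle and type $(y,4)$ strictly prefers to buy nothing. Type $(11,4)$ buys the bundle at zero utility.

The first lemma lets us penalize or reward the buyer's utility at a chosen type. For $y\in[0,3]$ and $z\in[0.1,4]$, define two measures on ray $y$, each of mass at most $4$:

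- $\nu^-_{y,z}$ is Lebesgue measure on $[0.1,z]$ plus an atom of mass $0.1$ at $0.1$. This is an equal-revenue measure.
- $\nu^+_{y,z}$ is Lebesgue measure on $[z,4]$.

Let $\delta$ be the unit atom at $(11,4)$, and put $\Delta=\mathrm{Gap}(\delta)$.

**Lemma 6.** *We have $\Delta\ge0$. For $y\in[0,3]$ and $z\in[0.1,4]$,*
$$\mathrm{Gap}(\nu^-_{y,z})\ge(U-U^*)(y,z),\qquad\mathrm{Gap}(\nu^+_{y,z})\ge(U^*-U)(y,z),$$
$$U(y,z)\ge1+y-3z-4\Delta.$$

*Proof.* Let $\phi$ be the allocation of type $(y,0.1)$. By (3),
$$\int P\,d\nu^-_{y,z}=\phi_1+\phi_2y-U(y,z)\le1+y-U(y,z),$$
$$\int P\,d\nu^+_{y,z}=U(y,z)-U(y,4)\le U(y,z).$$
Both inequalities are equalities for $M^*$, which gives the two bounds on the gap.

The lottery chosen by type $(11,4)$ has price $3-\Delta$ and nonnegative utility. Hence it satisfies $(1-\phi_1)+11(1-\phi_2)\le4\Delta$. So $\Delta\ge0$, and this lottery gives type $(y,z)$ utility at least $1+y-4\Delta-3z$. ∎

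**The Reference Menu.** Let $n$ be a sufficiently large integer, and set
$$\gamma=10^{-5},\qquad r=\gamma/n^2,\qquad a=\gamma^4/n^2,\qquad\kappa=8\gamma a,$$
$$I=[0.99,1.01],\qquad I_0=[0.995,1.005],\qquad J=[\tfrac32,2],\qquad J'=[\tfrac54,\tfrac94].$$
Fix $\theta\in[\frac14,\frac14+\frac1{20000})$, and define
$$f(z)=\tfrac54-2z+\tfrac12z^2,\qquad F(y,z)=\theta y+f(z).$$
Let $y_i=\frac32+\frac i{2n}$ for $0\le i\le n$, and let $z_j=1+jr$ for the integers $j$ with $1+jr\in I$. The menu $M^*=M_\theta$ has one inner lottery for each pair $(i,j)$ with $i+j$ even:
$$\Big(\tfrac54-\tfrac12z_j^2-\tfrac\kappa2y_i^2,\ \ \theta+\kappa y_i,\ \ 2-z_j\Big).$$
It satisfies (4), and its utility to type $(y,z)$ is
$$F(y,z)+\tfrac\kappa2y^2-\tfrac\kappa2(y-y_i)^2-\tfrac12(z-z_j)^2.\tag{5}$$

For $z\in I$, define
$$y_-(z)=-\frac{f(z)}{\theta}\in[0.9,1.1],\qquad y_+(z)=\frac{f(z)-1+3z}{1-\theta}\in[2.3,2.4].$$
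The function $F(\cdot,z)$ equals $0$ at $y_-$, equals the bundle's utility at $y_+$, and exceeds both between these points. For $y\in[0,3]$, the two terms containing $\kappa$ in (5) sum to a number in $[-2\kappa,4\kappa]$. Therefore
$$|U^*-F|\le4\kappa+r^2\le33\gamma a\qquad\text{for }z\in I,\ y\in[y_-(z),y_+(z)].\tag{6}$$
On $J\times I$, the function $F$ exceeds both $0$ and the bundle's utility by at least $0.1$. All types there buy inner lotteries from $M^*$.

**The First Measure.** This measure penalizes menus whose utility is far from $F$. Let $\bar y=(y_-+y_+)/2$, and define
$$E(z)=\max_{y\in J'}|U(y,z)-F(y,z)|,\qquad\nu_1=2\int_I\big(\nu^-_{y_-,z}+\nu^-_{y_+,z}+\nu^+_{\bar y,z}+4\delta\big)\,dz.$$
The mass of $\nu_1$ is at most $1$.

**Lemma 7.** $\mathrm{Gap}(\nu_1)\ge\int_IE(z)\,dz-4\gamma a$.

*Proof.* Fix $z\in I$. The function $d=U(\cdot,z)-F(\cdot,z)$ is convex, with $d(y_-)\ge0$ and, by Lemma 6, $d(y_+)\ge-4\Delta$. Its chord $L$ over $[y_-,y_+]$ therefore satisfies $|L|\le d(y_-)+d(y_+)+8\Delta$. The function $L-d$ is concave and nonnegative on this interval, so it is at most twice its value at the midpoint. Adding the two bounds gives
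$$E(z)\le2\big(d(y_-)+d(y_+)-d(\bar y)+4\Delta\big).$$
By Lemma 6 and (6), the measure inside the integral defining $\nu_1$ has gap at least $E(z)/2-99\gamma a$. Multiply by $2$ and integrate over $I$, which has length $0.02$. ∎

**The Second Measure.** For $q>0$, define the *threshold*
$$Z_q(y)=\sup\{z>0:P(y,z)>q\},$$
with value $0$ if the set is empty. Let $\Lambda_i\subseteq[0.1,4]$ be the set of jump points of $P^*(y_i,\cdot)$. Write $\lfloor z\rfloor_i$ for the largest point of $\Lambda_i\cup\{0\}$ not exceeding $z$.

On ray $y_i$, the smallest value of $\frac\kappa2(y_i-y_{i'})^2$ among the inner lotteries $(i',j)$ is $0$ if $i+j$ is even, and $\kappa/(8n^2)=ra$ if $i+j$ is odd. By (5), the best lotteries with indices $j$ and $j+1$ tie at
$$b_{ij}=z_j+\tfrac r2+(-1)^{i+j}a.\tag{7}$$
These points increase with $j$, so every point of $\Lambda_i\cap I$ is one of them. They alternate up and down as $i$ increases.

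Put on ray $y_i$ the measure that gives $(0,z]$ mass $\lfloor z\rfloor_i$. Let $\nu_2$ be the average of these $n+1$ measures. Its mass is at most $4$.

**Lemma 8.**
$$\mathrm{Gap}(\nu_2)\ge\frac1{n+1}\sum_{i=0}^n\int_0^\infty\big(Z_q(y_i)-\lfloor Z_q(y_i)\rfloor_i\big)\,dq\ge0.$$

*Proof.* The types on ray $y_i$ that pay more than $q$ form the interval $(0,Z_q(y_i)]$. The revenue of $M$ from the measure on this ray is thus $\int_0^\infty\lfloor Z_q(y_i)\rfloor_i\,dq$. By (3),
$$\int_0^\infty Z_q(y_i)\,dq=\int_0^\infty P(y_i,z)\,dz\le1+y_i.$$
For $M^*$ this is an equality, and every threshold belongs to $\Lambda_i\cup\{0\}$. So $M^*$ earns exactly $1+y_i$. Subtract the two revenues and average over $i$. ∎

**Changes of Direction.** The next lemma relates thresholds to allocation probabilities. Define
$$W_q(y)=\min_{z\ge0}\big(U(y,z)+qz\big).$$
This is convex in $y$, as a partial minimum of a convex function. By (3), the minimum is attained at $Z_q(y)$. Call $i\in\{1,\dots,n-1\}$ a *turn* for $q$ if $Z_q(y_i)$ is strictly larger than both $Z_q(y_{i-1})$ and $Z_q(y_{i+1})$, or strictly smaller than both.

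**Lemma 9.** *Suppose $q>0$ is not a price in $M$, and $i$ is a turn for $q$. Then some lottery of $M$ satisfies*
$$\frac{W_q(y_i)-W_q(y_{i-1})}{y_i-y_{i-1}}<\phi_2<\frac{W_q(y_{i+1})-W_q(y_i)}{y_{i+1}-y_i}.$$
*Different turns for the same $q$ give different values of $\phi_2$.*

*Proof.* Choose $z$ that strictly separates $Z_q(y_i)$ from the two neighboring thresholds. Let $(\phi_1,\phi_2,p)$ be the choice of type $(y_i,z)$. If $z<Z_q(y_i)$ then $p>q$, and otherwise $p<q$. In both cases, $(p-q)(z-Z_q(y))>0$ for $y\in\{y_{i-1},y_{i+1}\}$. For these $y$,
$$\begin{aligned}W_q(y)&\ge\phi_1+\phi_2y-(p-q)Z_q(y)\\&>\phi_1+\phi_2y-(p-q)z\\&=U(y_i,z)+qz+\phi_2(y-y_i)\ \ge\ W_q(y_i)+\phi_2(y-y_i).\end{aligned}$$
This gives both inequalities. By convexity of $W_q$, the resulting open intervals are disjoint for different $i$. ∎

A threshold could stay close to the sets $\Lambda_i$ without turning, by moving from one index $j$ to another. The following lemma limits such movement.

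**Lemma 10.** *If $\int_IE\le a$, then $\int_I\sum_{i=0}^{n-1}|P(y_{i+1},z)-P(y_i,z)|\,dz\le6\sqrt a$.*

*Proof.* Divide $J\times I$ into the convex polygons on which $U$ is affine. On each, its gradient has the form $(\phi_2,-p)$. For an edge $e$ between two polygons, let $Y_e$ and $H_e$ be the lengths of its projections on the $y$-axis and the $z$-axis. Let $\varphi_e$ and $\pi_e$ be the absolute changes in $\phi_2$ and $p$ across it. Continuity of $U$ along the edge gives $\varphi_eY_e=\pi_eH_e$.

For all but finitely many $z$, all lotteries optimal at $(y_i,z)$ have the same price. The integral in the statement is therefore at most
$$\sum_e\pi_eH_e=\sum_e\sqrt{(\pi_eY_e)(\varphi_eH_e)}\le\Big(\sum_e\pi_eY_e\Big)^{1/2}\Big(\sum_e\varphi_eH_e\Big)^{1/2}.$$
The first sum on the right integrates, over $y\in J$, the total decrease of the payment along $I$. Payments on $J\times I$ are at most $3/0.99$, so this sum is at most $2$.

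The second sum integrates, over $z\in I$, the total increase of $\phi_2$ along $J$. The convex function $U(\cdot,z)-F(\cdot,z)$ is bounded by $E(z)$ in absolute value on $J'$, which extends $J$ by $1/4$ at each end. Its slopes on $J$ thus lie in $[-8E(z),8E(z)]$, and this sum is at most $16a$. Finally, $\sqrt{32a}\le6\sqrt a$. ∎

We now combine the two measures. Let $\nu_\theta=\nu_1+\nu_2$, and define the *window* $B_\theta=[\theta-20000a,\ \theta+20000a]$.

**Lemma 11.** *Every menu $M$ has $\mathrm{Gap}(\nu_\theta)\ge-4\gamma a$. If $M$ uses at most $n/2$ values of $\phi_2$ in $B_\theta$, then $\mathrm{Gap}(\nu_\theta)\ge a/2000-4\gamma a$.*

*Proof.* Lemmas 7 and 8 give the first claim. They also give the second when $\int_IE>a$. So assume $\int_IE\le a$. It suffices to prove $\mathrm{Gap}(\nu_2)\ge a/2000$.

*Choosing price levels.* Put $\beta=600a$ and $h=\sqrt{6\beta}$. For $\zeta\in I_0$, call the level $q=2-\zeta$ *good* if it is not a price in $M$ and $E\le\beta$ at each of $\zeta-h$, $\zeta$ and $\zeta+h$. By Markov's inequality, the good levels have measure at least $0.01-3/600=0.005$.

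Fix a good $q$ and $y\in J'$. Since $f'(\zeta)=-q$, the convex function
$$\psi(z)=U(y,z)+qz-\theta y-f(\zeta)-q\zeta$$
equals $(U-F)(y,z)+\frac12(z-\zeta)^2$. Hence $\psi(\zeta)\in[-\beta,\beta]$ and $\psi(\zeta\pm h)\in[2\beta,4\beta]$. All its minimizers, including $Z_q(y)$, lie in $(\zeta-h,\zeta+h)\subseteq[0.994,1.006]$. On $(\zeta-h,\zeta+h)$, convexity gives $\psi(z)\ge2\psi(\zeta)-\psi(2\zeta-z)\ge-6\beta$.

It follows that $W_q(y)-\theta y$ varies by at most $7\beta$ over $J'$. By convexity, every chord of $W_q$ within $J$ has slope within $28\beta$ of $\theta$, and hence in $B_\theta$. By Lemma 9, there are at most $n/2$ turns for $q$.

*Counting rays.* Call $i$ *loose* if $Z_q(y_i)-\lfloor Z_q(y_i)\rfloor_i\ge a$. Call the pair $(i,i+1)$ a *jump* if $|Z_q(y_{i+1})-Z_q(y_i)|\ge r/2$.

Suppose none of $i-1,i,i+1$ is loose and neither adjacent pair is a jump. For each of these three indices $k$, we have $Z_q(y_k)\in[b_{kj},b_{kj}+a)$ for some $j$. Intervals with different $j$ are at distance at least $r-3a\ge r/2$, so $j$ is the same for all three. By (7), $i$ is then a turn. Consequently,
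$$n-1\le\tfrac n2+2\,\#\mathrm{jumps}(q)+3\,\#\mathrm{loose}(q).\tag{8}$$

*Bounding jumps.* For good $q$, all the thresholds $Z_q(y_i)$ lie in $I$, so
$$|Z_q(y_{i+1})-Z_q(y_i)|=\int_I\big|\mathbf 1\{P(y_{i+1},z)>q\}-\mathbf 1\{P(y_i,z)>q\}\big|\,dz.$$
Sum over $i$, integrate over good $q$, and apply Lemma 10. This gives
$$\int_{\text{good}}\#\mathrm{jumps}(q)\,dq\le\frac{6\sqrt a}{r/2}=12\gamma n.$$
Integrating (8) over the good levels now yields
$$3\int_{\text{good}}\#\mathrm{loose}(q)\,dq\ge0.005\big(\tfrac n2-1\big)-24\gamma n\ge0.0015(n+1).$$
Each loose index contributes at least $a$ to the integrand in Lemma 8. Hence $\mathrm{Gap}(\nu_2)\ge a/2000$. ∎

*Proof of Theorem 4.* Let $n=\max\{n_0,\lceil N^{1/3}\rceil\}$, where $n_0$ is an absolute constant large enough for the estimates above. Define
$$\Theta=\{\tfrac14+50000ak:k\in\mathbb Z\}\cap[\tfrac14,\tfrac14+\tfrac1{20000}).$$
Then $|\Theta|\ge10^{-9}/a\ge4n^2$. The windows $B_\theta$ for $\theta\in\Theta$ are disjoint subsets of $[0.2,0.3]$, so one of them contains at most $n/2$ points of $G$.

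For this $\theta$, Lemma 11 gives $\mathrm{Gap}(\nu_\theta)\ge a/2500$ for every menu whose probabilities for item 2 lie in $G$. The measure $\nu_\theta$ has mass at most $5$, and its valuations satisfy $v_1+v_2\le40$. Normalize it to a probability distribution and apply the reductions. The loss is at least $a/500000=\Omega(N^{-2/3})$. ∎

### 4.4 Data-Dependent Grids

A seller who knows $\theta$ could concentrate the grid in $B_\theta$. With four more items, we can make all the windows matter in a single instance.

**Theorem 12.** *For an additive buyer, $m\ge6$ and every sufficiently small $\varepsilon$, there is a distribution $\mathcal D$ on $[0,1]^m$ such that every menu with revenue at least $\mathrm{OPT}(\mathcal D)-\varepsilon$ uses $\Omega(\varepsilon^{-3/2})$ distinct probabilities for item 6.*

*Proof.* We split the first item into five, and let the buyer's relative values for the five parts identify $\theta$. The encoding is a snowflake embedding of the kind studied by Assouad (1983).

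Write $\theta\in\Theta$ as $\frac14+\frac s{20000}$, and let $s_1,s_2,\dots$ be the base-25 digits of $s\in[0,1)$. Fix an injection $\iota:\{0,\dots,24\}\to\{0,2,4\}^3$, and set $t_\theta=\sum_k5^{-k}\iota(s_k)\in[0,1]^3$. If $s$ and $s'$ first differ in digit $k$, then $|s-s'|\le25^{1-k}$ and $\|t_\theta-t_{\theta'}\|_2\ge5^{-k}$. Thus
$$\|t_\theta-t_{\theta'}\|_2^2\ge800\,|\theta-\theta'|.$$
With $t=t_\theta$, define two vectors in $\mathbb R^5$:
$$w_\theta=\tfrac16\big(t,\ \|t\|_2^2,\ 6-\|t\|_1-\|t\|_2^2\big),\qquad\xi_\theta=\tfrac1{60}\big((12t,-6,0)-\|t\|_2^2\,\mathbf 1\big).$$
Then $w_\theta$ is a probability vector, $\|\xi_\theta\|_\infty\le0.2$, and
$$w_\theta\cdot\xi_{\theta'}=-\tfrac1{60}\|t_\theta-t_{\theta'}\|_2^2\le-13\,|\theta-\theta'|.\tag{9}$$

Embed $\nu_\theta$ in six dimensions by sending type $(y,z)$ to the valuation $(w_\theta/z,\ y/z)$. For these buyers, a six-item lottery $(\phi,\phi_6,p)$ with $\phi\in[0,1]^5$ acts as the two-item lottery $(w_\theta\cdot\phi,\ \phi_6,\ p)$.

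The reference menu offers nothing at price $0$ and all six items at price $3$. For each $\theta\in\Theta$ and each inner lottery $(\phi_1,\phi_2,p)$ of $M_\theta$, it also offers $(\phi_1\mathbf 1+\xi_\theta,\ \phi_2,\ p)$. This is feasible by (4).

Consider a buyer from the embedded $\nu_\theta$, and note that she has $y\le11$. Switching from lottery $(i,j)$ of $M_\theta$ to lottery $(i,j)$ of $M_{\theta'}$ changes her utility by $w_\theta\cdot\xi_{\theta'}+(\theta'-\theta)y$. By (9), this is negative for $\theta'\ne\theta$. She therefore pays exactly what she pays under $M_\theta$.

Let $\nu$ be the average of the embedded measures. Suppose a menu uses at most $n^3\le|\Theta|n/4$ probabilities for item 6. Then at least half of the windows contain at most $n/2$ of them, and Lemma 11 gives
$$\mathrm{Gap}(\nu)\ge a/4000-4\gamma a\ge a/5000.$$
After normalizing and scaling, the loss is at least $a/10^6$. Take the largest $n$ for which this exceeds $\varepsilon$. Then $n^3=\Omega(\varepsilon^{-3/2})$. ∎

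### 4.5 Limited-Length Menus

To learn menus of a prescribed length, Balcan and Beyhaghi produce at most one rounded lottery for each original one. For $\delta\in(0,1)$ and an integer $K\ge1$, their guarantee on each valuation is
$$\mathrm{Rev}(M',v)\ge(1-\delta)(1-\alpha)^K\,\mathrm{Rev}(M,v)-(2K+1)\alpha-m(1-\delta)^K.$$
With $\delta=\sqrt{\alpha\ln(1/\alpha)}$ and $K=\lceil\ln(1/\alpha)/\delta\rceil$, the loss is $O(m\sqrt{\alpha\ln(1/\alpha)})$. We show that a guarantee of this kind must lose the square root.

**Theorem 13.** *For every $B\ge1$ there is $c_B>0$ such that the following holds for all sufficiently small $\alpha$. Let $m\ge2$, let the buyer be additive or unit-demand, and let the points of $G$ in $[0.2,0.3]$ be at least $\alpha/5$ apart. There is a menu $M^*$ such that every $G$-menu $M$ with $|M|\le B|M^*|$ has a valuation $v$ with*
$$\mathrm{Rev}(M,v)\le\mathrm{Rev}(M^*,v)-c_B\sqrt\alpha.$$

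*Proof.* We use the reductions and notation of Section 4.3, with $\theta=\frac14$. Constants in $O(\cdot)$ may depend on $B$. Let $\varepsilon$ be small, and set
$$k=\lceil640000B\rceil,\qquad\sigma=8k(k^2+800)\varepsilon.$$
For each $z_j=1+j\varepsilon\in I$, give $M^*$ the inner lottery
$$\big(\tfrac54-\tfrac12z_j^2,\ \ \tfrac14+\sigma(2-z_j),\ \ 2-z_j\big).$$
It satisfies (4), and its utility is $y/4+f(z-\sigma y)-\frac12(z-\sigma y-z_j)^2$. We have $|M^*|\le1/\varepsilon$, and on $J'\times I_0$,
$$U^*=F+O(\varepsilon),\qquad|P^*(y,z)-(2-z+\sigma y)|\le\varepsilon.$$

Suppose $|M|\le B/\varepsilon$ and $P\ge P^*-\varepsilon$ on $[0,3]\times[0.1,4]$. Lemma 6 gives $|U-U^*|\le4\varepsilon$ there. By convexity, every lottery that a type in $J\times I_0$ chooses from $M$ has $\phi_2=\frac14+O(\varepsilon)\in[0.2,0.3]$.

Lemma 6 also gives $\mathrm{Gap}(\nu^-_{y,4})\ge0$. For each $y\in J$, the nonnegative function $P-P^*+\varepsilon$ thus has integral at most $4\varepsilon$ over $z\in I_0$. By Markov's inequality,
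$$|P(y,z)-(2-z+\sigma y)|\le800\varepsilon\tag{10}$$
on a subset of $I_0$ of measure at least $0.005$. Let $S(y)$ be the set of lotteries chosen on this subset. One lottery accounts for measure at most $1600\varepsilon$, so $|S(y)|\ge1/(320000\varepsilon)$.

Take $k$ rays in $J$ spaced $1/(2k)$ apart. The sizes of their sets $S(y)$ sum to at least $2B/\varepsilon$, while their union has size at most $B/\varepsilon$. Hence two of these rays, $y$ and $y'$, share at least $1/(k^2\varepsilon)$ lotteries. All of them have prices in $[0.9,1.1]$. So two distinct shared lotteries $(\phi_1,\phi_2,p)$ and $(\phi_1',\phi_2',p')$ have $|p-p'|\le k^2\varepsilon$.

On ray $y$, these two lotteries have equal utility at some point $z$ between the types that choose them. By (10), $z$ is within $(k^2+800)\varepsilon$ of $2-p+\sigma y$. The same holds for a point $z'$ on ray $y'$. Subtracting the two indifference equations gives
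$$\phi_2-\phi_2'=(p-p')\,\frac{z'-z}{y'-y},\qquad\Big|\frac{z'-z}{y'-y}-\sigma\Big|\le4k(k^2+800)\varepsilon=\frac\sigma2.$$
If $p=p'$, then $\phi_2=\phi_2'$, and indifference gives $\phi_1=\phi_1'$, a contradiction. Therefore
$$0<|\phi_2-\phi_2'|\le C_B\,\varepsilon^2,\qquad\text{where }C_B=12k^3(k^2+800).$$
For $\varepsilon=\sqrt{\alpha/(6C_B)}$, this contradicts the spacing of $G$. So some type has $P<P^*-\varepsilon$, and after scaling the loss exceeds $\varepsilon/40$. ∎

## 5 Discussion

**Two-Part Tariffs versus Lotteries.** Balcan and Beyhaghi observe that their two mechanism classes required different discretization methods. Our bounds show that the best possible rates also differ. With the number of units or items fixed and at least two, the loss is of order $\alpha$ for tariffs and $\alpha^{2/3}$ for lotteries.

**Scope of the Lower Bounds.** Our results concern the revenue available on a grid. They do not determine the minimax regret or sample complexity of learners that use other representations of menus. The hard distributions are correlated and depend on the target accuracy. Theorem 13 concerns guarantees for every valuation, and it makes no claim about optimal expected revenue under a length constraint.

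**Open Directions.** We have not determined the dependence on $m$, or the rate for independent item values. It is open whether Theorem 12 holds with two items. The price set in Theorem 3 is chosen at random, and we do not know whether the multiples of $\alpha$ would serve as well.

## A Missing Proofs of Section 4

*Proof of Theorem 3.* We use the notation of Section 4.1 and take $\alpha$ small in terms of $m$. In particular, $(1-\mu)(1-\lambda)\ge\frac12$.

A *triple* $(v,e_0,e_1)$ consists of a valuation and two lotteries whose prices lie in $[0,m]$ and satisfy $p_0-p_1\ge24m\lambda$. Write $e_t=(1-t)e_0+te_1$, with price $p_t$. Fix a set $\mathcal N$ of $\lambda^{-O(m)}$ triples such that every triple is within $\lambda^4$ of a member of $\mathcal N$ in each coordinate.

*Choosing the prices.* For $(\hat v,\hat e_0,\hat e_1)\in\mathcal N$, choose $\lceil\lambda^{-1/2}\rceil$ values $t\in[0,\frac12]$ whose prices $\hat p_t$ are spaced $12m\alpha$ apart. This is possible because $\lambda/\alpha=\lambda^{-1/2}$. Let $\phi'_t$ be $\tau_{\hat v}(\hat e_t)$ rounded down to the grid, and let $\xi\in[-\alpha,0]^m$ be the rounding error. Then
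$$c(\phi'_t,\hat e_t)=(1-\mu)(1-\lambda)\hat p_t+\tfrac\lambda2\|\hat v\|_2^2+\hat v\cdot\xi+\frac{\|\xi\|_2^2}{2\lambda}.$$
The sum of the last two terms has absolute value at most $m\alpha$. The numbers $c(\phi'_t,\hat e_t)$ are thus at least $4m\alpha$ apart. Let $\pi_t$ be the smallest multiple of $\lambda^2$ that is at least $c(\phi'_t,\hat e_t)+\lambda^2$. The $\pi_t$ are distinct and lie in $[0,2m]$.

Include each multiple of $\lambda^2$ in $[0,2m]$ in $\Pi$ independently with probability $\sqrt\lambda\,\ln(3|\mathcal N|)$. By a union bound, with probability at least $\frac23$ every member of $\mathcal N$ has some $\pi_t\in\Pi$. By Markov's inequality, with probability at least $\frac23$,
$$|\Pi|=O\big(\lambda^{-3/2}\log(1/\lambda)\big)=O\big(\alpha^{-1}\log(1/\alpha)\big).$$
Fix an outcome with both properties, and add $0$ to $\Pi$.

*Rounding a menu.* Delete from $M$ the lotteries priced above $m$, which nobody buys. Let $M'$ consist of all $(\phi',\pi)\in(X\cap G^m)\times\Pi$ such that $\pi\ge c(\phi',e)$ for some $e$ in the convex hull of $M$.

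Suppose $v$ chooses $e_0$ from $M$. Let $e_1$ be a point of the convex hull that admits her choice into $M'$. By (1), her utility from $M'$ is at most $g_v(e_1)$. We claim that $p_0-p_1<24m\lambda$.

Otherwise $(v,e_0,e_1)$ is a triple. Take a member of $\mathcal N$ within $\lambda^4$ of it, and a value $t$ with $\pi_t\in\Pi$. We have
$$|c(\phi'_t,e_t)-c(\phi'_t,\hat e_t)|\le\lambda^4+m\lambda^3\le\lambda^2,\qquad\|\phi'_t-\tau_v(e_t)\|_\infty\le2\alpha.$$
Hence $c(\phi'_t,e_t)\le\pi_t\le c(\phi'_t,e_t)+3\lambda^2$, and in particular $(\phi'_t,\pi_t)\in M'$. By (1), this lottery has utility at least $g_v(e_t)-(2m+3)\lambda^2$. On the other hand, $g_v$ is affine and $t\le\frac12$, so (2) gives
$$g_v(e_t)-g_v(e_1)\ge\tfrac12(1-\mu)\lambda\cdot24m\lambda\ge6m\lambda^2>(2m+3)\lambda^2.$$
The buyer would strictly prefer $(\phi'_t,\pi_t)$ to her choice, a contradiction. This proves the claim. Her payment is therefore at least
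$$(1-\mu)(1-\lambda)p_1\ge p_0-2m\lambda-24m\lambda=p_0-26m\alpha^{2/3}.\qquad∎$$
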